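\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathbb M}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cX}{\mathcal X}
\newcommand{\Prob}[1]{{\rm Prob}\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{On the Best Rank-$r$ Approximation of a Gaussian Random Tensor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A real tensor of order $d\geq3$ may have no best rank-$r$ approximation, and if it has one, this need not be built from its leading singular vectors. We show that both defects disappear for large Gaussian tensors and moderate ranks. Let $d\geq 3$ be fixed, let $n_1,\ldots,n_d$ be comparable, and let $n=\min_j n_j\to\infty$. For a standard Gaussian tensor of size $n_1\times\cdots\times n_d$, the following hold with probability tending to one. For $r=o(n)$, the optimal reduction of the squared norm by a tensor of rank $r$ is $(1+o(1))r\Phi^2$, where $\Phi\asymp\sqrt n$ is explicit. For $r\leq c\sqrt{n/\log n}$, the best rank-$r$ approximation exists, is unique, and has nearly orthogonal factors. For $r\leq n^{1/11}$, the Eckart--Young theorem holds up to a vanishing absolute error: the best approximation, the sum of the $r$ leading singular terms, and the output of $r$ successive best rank-one approximations differ by $o(1)$ in the Frobenius norm.

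\noindent{\bf Keywords:} random tensor; singular value; low-rank approximation; Eckart--Young theorem; Kac--Rice formula
\end{abstract}

\noindent{\bf AMS subject classifications.} 15A18, 15A69, 60B20, 60G15

\section{Introduction}

For matrices, the Eckart--Young theorem says that a best rank-$r$ approximation is obtained by keeping the $r$ largest singular values. For real tensors of order $d\geq3$, every part of this statement can fail. De Silva and Lim \cite{dSL} proved that the tensors without a best rank-two approximation can have positive volume; for a Gaussian $2\times2\times2$ tensor this happens with probability $1-\pi/4$ \cite{dSL,Ber}. The cause is that very large rank-one terms may nearly cancel. Successive rank-one approximations do not give the optimum in general either \cite{SC,VNVM}.

This paper shows that the matrix picture returns for a standard Gaussian tensor of fixed order $d\geq3$ whose dimensions are all comparable to a large number $n$. For $r=o(n)$, we determine how much a tensor of rank $r$ can reduce the squared norm, including the constant. For $r\leq c\sqrt{n/\log n}$, we prove that the best rank-$r$ approximation exists with probability tending to one. For $r\leq n^{1/11}$, we prove that it is the sum of the $r$ leading singular terms up to an error $o(1)$, although each term has norm of order $\sqrt n$. No bound on the weights and no incoherence condition is imposed on the competing tensors. The main step is a Gordon-type bound for an arbitrary core tensor, which penalizes every core whose flattenings have unequal singular values. Diverging rank-one terms always produce such a core. The last two ranges of $r$ are not claimed to be optimal, and the sharp constant for ranks of order $n$ and above remains open.

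Earlier sharp results concern $r=1$. Yang \cite{Yang} extended Gordon's theorem by bounding the expected largest singular value by $\sum_j\sqrt{n_j}$. Its first-order asymptotics follow from \cite{DM,BS} for equal dimensions and from \cite{SubTAP,CM} for proportional ones; see also \cite{Sto}. Thus the rank-one constant is not new. Our analysis of the leading singular vectors follows the moment method developed for symmetric tensors in \cite{ABC,Sub,SZ} and for bipartite models in \cite{Kiv}. For $r>1$, covering arguments such as \cite{ZK} give upper bounds without the sharp constant. Existence of best approximations was known almost everywhere over $\mathbb C$ \cite{QML}, and over $\R$ near suitable low-rank tensors \cite{EDL}. In suitable formats, a best rank-$r$ approximation of a general tensor lies in the span of all its complex singular terms \cite{DOT}, but there are exponentially many of these.

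\section{Main Results}

Throughout, $d\geq3$ and $\kappa\geq1$ are fixed, $n:=\min_jn_j$ is large, and $\max_jn_j\leq\kappa n$. The tensor $\cA\in\R^{n_1\times\cdots\times n_d}$ has independent standard normal entries. Positive constants $c,C$ depend only on $d,\kappa$ and may change from line to line. ``With high probability'' means with probability tending to one as $n\to\infty$, uniformly in the stated range of $r$. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_*$ for the matrix nuclear norm, $\cX_{(j)}$ for the mode-$j$ flattening, and $\times_j$ for the mode-$j$ product. Rank means real CP rank. Let
\[
\rho_r(\cA):=\sup\{\ip{\cA}{\cX}:\rank\cX\leq r,\ \|\cX\|=1\}.
\]
Then $\rho_1(\cA)$ is the largest singular value, and $\inf_{\rank\cX\leq r}\|\cA-\cX\|^2=\|\cA\|^2-\rho_r(\cA)^2$. Define $\Phi>0$ by
\begin{equation}\label{eq:Phi}
\Phi^2:=\inf_{s_1,\ldots,s_d>0}\Big(1+\sum_{j=1}^d\frac1{s_j}\Big)\sum_{j=1}^dn_j\log(1+s_j).
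\end{equation}
Taking $s_j=t/\sqrt{n_j}$ and $t\to0$ gives $\Phi\leq\sum_j\sqrt{n_j}$, the bound of \cite{Yang}. For size $n\times n\times n$ one has $\Phi\approx2.87\sqrt n$.

\begin{theorem}\label{th:value}
Let $1\leq r\leq cn$. With high probability,
\[
\big|\rho_r(\cA)^2-r\Phi^2\big|\leq Cr^2\log(n/r).
\]
In particular, $\E\rho_r(\cA)=(1+o(1))\sqrt r\,\Phi$ if $r=o(n)$.
\end{theorem}

In a smaller range of ranks, the supremum is attained.

\begin{theorem}\label{th:exist}
Let $1\leq r\leq c\sqrt{n/\log n}$. With high probability, $\cA$ has a unique best rank-$r$ approximation $\cX_r$. If $\cX_r=\sum_{k=1}^r\lambda_k\bigotimes_{j=1}^d\mathbf u_{jk}$ with $\lambda_k\geq0$ and unit vectors $\mathbf u_{jk}$, then
\begin{equation}\label{eq:structure}
\sum_{k}\Big(\frac{\lambda_k}\Phi-1\Big)^2+\sum_j\sum_{k\neq l}\ip{\mathbf u_{jk}}{\mathbf u_{jl}}^2\leq C\,\frac{r^2\log n}n.
\end{equation}
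\end{theorem}

Let $\M$ be the manifold of rank-one tensors of norm one, and let $f(x):=\ip{\cA}{x}$ for $x\in\M$. The critical points of $f$ are the singular vector tuples of $\cA$, and its critical values are the singular values \cite{Lim}. Almost surely there are finitely many critical points. List them as $x_1,x_2,\ldots$ so that $\sigma_k:=f(x_k)$ is nonincreasing. Let $\mathcal G_0:=0$, and let $\mathcal G_k-\mathcal G_{k-1}$ be a best rank-one approximation of $\cA-\mathcal G_{k-1}$. The following is an Eckart--Young theorem for Gaussian tensors.

\begin{theorem}\label{th:EY}
Let $1\leq r\leq n^{1/11}$. With high probability, each of
\[
\Big\|\cX_r-\sum_{k=1}^r\sigma_kx_k\Big\|,\qquad\|\cX_r-\mathcal G_r\|,\qquad\Big|\rho_r(\cA)^2-\sum_{k=1}^r\sigma_k^2\Big|
\]
is at most $Cr^3(\log n)^{3/2}/\sqrt n=o(1)$.
\end{theorem}

These theorems rest on a bound for general cores. If $\|\cC\|^2=r$ and all flattenings of $\cC$ have rank at most $r$, define
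\[
\Delta(\cC):=\sum_{j=1}^d\big(r-\|\cC_{(j)}\|_*\big).
\]
This is half the sum of $(s-1)^2$ over the $r$ largest singular values $s$ of each of the $d$ flattenings. For $\cC\in\R^{r\times\cdots\times r}$, let
\[
\rho_{\cC}(\cA):=\max\big\{\ip{\cA}{\cC\times_1U_1\cdots\times_dU_d}:U_j\in\R^{n_j\times r},\ U_j^\top U_j=I\big\}.
\]

\begin{theorem}\label{th:core}
There is a number $\theta\asymp\sqrt n$ such that, for $1\leq r\leq cn$ and every $\cC\in\R^{r\times\cdots\times r}$ with $\|\cC\|^2=r$,
\[
\log\E e^{\theta\rho_{\cC}(\cA)}\leq\theta r\Phi-cn\Delta(\cC)+Cr^2\log(n/r).
\]
\end{theorem}

It follows that a free Tucker core of small size gains nothing at first order.

\begin{corollary}\label{col:tucker}
Define $\rho^{\rm ml}_r$ as $\rho_r$, with multilinear rank at most $(r,\ldots,r)$ in place of rank at most $r$. If $r^{d-1}=o(n)$, then $\rho_r^{\rm ml}(\cA)/(\sqrt r\,\Phi)\to1$ in probability.
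\end{corollary}

\subsection{Proofs}

We begin with Theorem \ref{th:core}, for which we prepare four lemmas. The first one fixes the constants $\theta,y_j,a_j$ used throughout.

\begin{lemma}\label{lem:const}
For $t>0$, let $y_j(t)\in(0,1)$ solve $\sqrt{n_j}(1/y-y)=t$. There is $\theta\asymp\sqrt n$ such that $y_j:=y_j(\theta)$ and $a_j:=y_j\sqrt{n_j}$ satisfy
\[
\Phi=\theta+\sum_ja_j,\qquad\sum_jn_j(y_j^2-1-\log y_j^2)=\theta^2,\qquad\sum_j\frac{y_j^2}{1+y_j^2}\leq1-c.
\]
Moreover, $\inf_{t>0}\big(t+\sum_j\sqrt{n_j}\,y_j(t)\big)\leq\Phi-c\sqrt n$.
\end{lemma}
\begin{proof}
Let
\[
\psi(t):=\frac{t^2}2+\sum_j\min_{s>0}\Big(\frac{t^2}{2s}+\frac{n_j}2\log(1+s)\Big)=\frac{t^2}2+\sum_j\frac{n_j}2\big(1-y_j(t)^2-\log y_j(t)^2\big).
\]
Then $\Phi=\inf_{t>0}\psi(t)/t$ and $\psi'(t)=t+\sum_j\sqrt{n_j}\,y_j(t)$. The function $\psi''(t)=1-\sum_jy_j(t)^2/(1+y_j(t)^2)$ increases from $1-d/2<0$ to $1$. Since $\psi(0)=0$ and $(t\psi'-\psi)'=t\psi''$, the infimum is attained at a unique $\theta>0$, and $\psi''(\theta)>0$. The two identities restate $\Phi=\psi'(\theta)=\psi(\theta)/\theta$. The last claim holds because $\psi'$ is strictly increasing at $\theta$. All bounds are uniform by homogeneity and compactness of $[1,\kappa]^d$.
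\end{proof}

The next lemma is the Kac--Rice formula, in the form that we need.

\begin{lemma}[cf. \cite{AW}, Chapter 6]\label{lem:KR}
Let $X$ be a finite linear combination of smooth functions on a compact Riemannian manifold, with Gaussian coefficients. Suppose that $\nabla X(t)$ has a density $p_t$ for every $t$. Then almost surely all critical points are nondegenerate, and for measurable $\chi\geq0$,
\[
\E\sum_{\nabla X(t)=0}\chi(t,X)=\int p_t(0)\,\E\big[\chi(t,X)|\det\nabla^2X(t)|\ \big|\ \nabla X(t)=0\big]\,d{\rm vol}(t).
\]
\end{lemma}

The following inequality is a form of the bound on quantum maximal correlation; cf. \cite{Bei}.

\begin{lemma}\label{lem:corr}
Let $\Sigma_j\succeq\cC_{(j)}\cC_{(j)}^\top$ be positive definite. For $i\neq j$ and $R_i,R_j\in\R^{r\times r}$,
\[
\big|\ip{\cC}{\cC\times_i(\Sigma_i^{-1/4}R_i\Sigma_i^{-1/4})\times_j(\Sigma_j^{-1/4}R_j\Sigma_j^{-1/4})}\big|\leq\|R_i\|\|R_j\|.
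\]
\end{lemma}
\begin{proof}
Replace the two matrices by $\Sigma_i^{-z/2}R_i\Sigma_i^{-(1-z)/2}$ and $\Sigma_j^{-(1-z)/2}R_j\Sigma_j^{-z/2}$. This gives a bounded analytic function on $0\leq{\rm Re}\,z\leq1$. For ${\rm Re}\,z=0$, move the second matrix to the other side of the inner product. Since $\Sigma_i^{-1/2}\cC_{(i)}$ and $\Sigma_j^{-1/2}\cC_{(j)}$ are contractions, the Cauchy--Schwarz inequality gives the bound $\|R_i\|\|R_j\|$. For ${\rm Re}\,z=1$, move the first matrix instead. The three-lines theorem gives the claim at $z=1/2$.
\end{proof}

We now bound the determinant that will appear in Lemma \ref{lem:KR}. Put $l_j:=n_j-r$. Let $\cA^{ij}$ be the block of $\cA$ whose $i$-th and $j$-th indices exceed $r$ and whose other indices are at most $r$. For $V=(V_1,\ldots,V_d)$ with $V_j\in\R^{l_j\times r}$, let
\[
H(V):=\sum_{i<j}\ip{\cA^{ij}}{\cC\times_iV_i\times_jV_j}.
\]

\begin{lemma}\label{lem:det}
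Let $r\leq cn$, let $\Sigma_j$ be as in Lemma \ref{lem:corr}, and put
\[
Y_j:=a_j\Sigma_j^{-1/2},\qquad b:=\sum_{i<j}\ip{\cC\times_iY_i}{\cC\times_jY_j}.
\]
There is a function $D\geq0$ of the blocks $\cA^{ij}$, with $\E D^2\leq e^{Cr^2}$, that has the following property. For all $\Lambda_j\in\R^{r\times r}$ such that the quadratic form $P(V):=\sum_j\ip{\Lambda_j}{V_j^\top V_j}-2H(V)$ is positive semidefinite,
\[
\det P\leq D\exp\Big(\sum_j\ip{\Lambda_j}{Y_j}-b\Big)\prod_j\Big(\frac{\sqrt{n_j}}{ey_j}\Big)^{l_jr}(\det\Sigma_j)^{l_j/2}.
\]
\end{lemma}
\begin{proof}
We may assume that $P$ is positive definite. Let $G_j\in\R^{l_j\times r}$ be independent standard Gaussian matrices, with polar decompositions $G_j=\sqrt{l_j}\,W_jS_j$. The frame $W_j$ is uniform and independent of $S_j$. Also $\E S_j^2=I$ and $\E S_j=\gamma_jI$, where $1-Cr/n\leq\gamma_j\leq1$. The lower bound follows from $\sqrt t\geq1+\frac12(t-1)-\frac12(t-1)^2$ and $\E(S_j^2-I)^2=(r+1)I/l_j$.

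In the integral $(\det P)^{-1/2}=\prod_j(2\pi)^{-l_jr/2}\int e^{-P(V)/2}dV$, substitute $V_j=G_jY_j^{1/2}/\sqrt{l_j}$. Then apply Jensen's inequality to the variables $S_j$. Each term of $H$ is bilinear in two different modes, so we obtain
\begin{equation}\label{eq:jensen}
(\det P)^{-1/2}\geq\mathcal Z\,e^{-\frac12\sum_j\ip{\Lambda_j}{Y_j}}\prod_j\det(eY_j/l_j)^{l_j/2},\qquad\mathcal Z:=\E_We^{\tilde H(W)},
\end{equation}
where $\tilde H(W):=H\big((\gamma_jW_jY_j^{1/2})_j\big)$. Since $\|\cC\times_jY_j\|^2\leq a_j^2r$, the variance of $\tilde H(W)$ is $b+O(r^2)$, and it does not depend on $W$. Hence $(\E\mathcal Z)^2=e^{b+O(r^2)}$. It remains to show that $\bar{\mathcal Z}:=\mathcal Z/\E\mathcal Z$ satisfies $\E\bar{\mathcal Z}^{-4}\leq e^{Cr^2}$, for then we can take $D=e^{Cr^2}\bar{\mathcal Z}^{-2}$.

Let $\Gamma(W,W')$ be the covariance of $\tilde H$, and put $t_j:=\sqrt{n_j}\|W_j^\top W_j'\|$. By Lemma \ref{lem:const} and the Cauchy--Schwarz inequality, $(\sum_jy_jt_j)^2\leq(1-c)\sum_j(1+y_j^2)t_j^2$. Lemma \ref{lem:corr} therefore gives
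\[
|\Gamma(W,W')|\leq\sum_{i<j}y_iy_jt_it_j\leq\frac{1-c}2\sum_jt_j^2.
\]
Let $W'$ be an independent copy of $W$. Given $W$ and $W'$, the matrix $\gamma_j\sqrt{l_j}\,W_j^\top W_j'$ is the conditional mean of the standard Gaussian $r\times r$ matrix $G_j^\top W_j'$. If $r/n$ is small enough, Jensen's inequality yields $\E e^{(1+c)|\Gamma|}\leq e^{Cr^2}$.

We pass to negative moments by an argument of Talagrand \cite[Section 2.2]{Tal}. The function $\log\bar{\mathcal Z}$ is convex in the Gaussian entries. Its squared gradient is the average of $\Gamma$ under the probability density proportional to $e^{\tilde H(W)+\tilde H(W')}$. Thus
\[
\E\big[\bar{\mathcal Z}^2e^{c\|\nabla\log\bar{\mathcal Z}\|^2}\big]\leq\E e^{(1+c)\Gamma}\leq e^{Cr^2}.
\]
By the Paley--Zygmund and Markov inequalities, the set $F:=\{\bar{\mathcal Z}\geq1/2,\ \|\nabla\log\bar{\mathcal Z}\|\leq C'r\}$ has probability at least $e^{-Cr^2}$ for a large constant $C'$. Convexity gives $\log\bar{\mathcal Z}\geq-\log2-C'r\,{\rm dist}(\cdot,F)$. The Gaussian concentration inequality $\E e^{{\rm dist}(\cdot,F)^2/4}\leq1/{\rm Prob}(F)$ completes the proof.
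\end{proof}

\begin{proof}[Proof of Theorem \ref{th:core}]
Let $\epsilon:=r/n$, and let $B_j\in\R^{n_j\times r}$ be standard Gaussian matrices, independent of each other and of $\cA$. On the product of the Stiefel manifolds, consider
\[
X(U):=\ip{\cA}{\cC\times_1U_1\cdots\times_dU_d}+\epsilon\sum_j\ip{B_j}{U_j}.
\]
By Jensen's inequality in the $B_j$, the quantity $\E e^{\theta\rho_{\cC}(\cA)}$ is at most the expected sum of $e^{\theta X(U)}$ over the local maximizers of $X$. We estimate this sum by Lemma \ref{lem:KR}. By invariance, it suffices to work at the origin of the chart
\[
U_j=\exp\begin{pmatrix}\Omega_j&-V_j^\top\\V_j&0\end{pmatrix}\begin{pmatrix}I\\0\end{pmatrix},\qquad\Omega_j^\top=-\Omega_j.
\]
We use the invariant metric in which the entries of the $V_j$ and the $p:=dr(r-1)/2$ upper entries of the $\Omega_j$ are orthonormal coordinates at the origin. The volume of the $j$-th Stiefel manifold is
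\[
\prod_{i=1}^r{\rm vol}(S^{n_j-i})\leq e^{Cr^2}(2\pi e/n_j)^{l_jr/2+r(r-1)/4}.
\]

Let $\cA^0$ and $B_j^0$ be the blocks with all indices at most $r$, and put
\[
\Sigma_j:=\cC_{(j)}\cC_{(j)}^\top+\epsilon^2I,\qquad\Lambda_j:=\cA^0_{(j)}\cC_{(j)}^\top+\epsilon B_j^0.
\]
The gradient in $V_j$ has independent $N(0,\Sigma_j)$ rows. These gradients are independent of each other and of $\cA^0,B_j^0,\cA^{ij}$. The gradient in $\Omega$ is a linear function of $\cA^0$ and the $B_j^0$, and its covariance is at least $\epsilon^2I$. Hence the total volume times the density of $\nabla X$ at zero is at most
\begin{equation}\label{eq:vol}
e^{Cr^2}\epsilon^{-p}n^{-p/2}\prod_j(e/n_j)^{l_jr/2}(\det\Sigma_j)^{-l_j/2}.
\end{equation}

The $V$-block of $-\nabla^2X$ is the form $P$ of Lemma \ref{lem:det}. Its $\Omega$-block $P'$ has trace $(r-1)\sum_j\tr\Lambda_j$. At a local maximizer, Fischer's inequality gives
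\[
\det(-\nabla^2X)\leq\det P\det P'\leq n^{p/2}e^{\tr P'/\sqrt n}\det P.
\]
After applying Lemma \ref{lem:det}, the random factors that remain are $D$ and $\exp(\ell+\tr P'/\sqrt n)$, where $\ell:=\theta X+\sum_j\ip{\Lambda_j}{Y_j}$. The variable $D$ is independent of the second factor and of $\nabla X$. Moreover,
\[
\ell=\Big\langle\cA^0,\theta\cC+\sum_j\cC\times_jY_j\Big\rangle+\epsilon\sum_j\ip{B_j^0}{\theta I+Y_j},
\]
so that
\[
\tfrac12{\rm Var}\,\ell=\frac{\theta^2r}2(1+d\epsilon^2)+\theta\sum_ja_j\tr\Sigma_j^{1/2}+\frac r2\sum_ja_j^2+b.
\]
This is $O(rn)$, while $\tr P'/\sqrt n$ has variance $O(r^3/n)$. Adding the latter term therefore changes the variance by $O(r^2)$. Conditioning on $\nabla X=0$ keeps the mean zero and cannot increase the variance.

When these bounds are multiplied, the terms $b$, $\det\Sigma_j$ and $n^{p/2}$ cancel. Using $\tr\Sigma_j^{1/2}\leq\|\cC_{(j)}\|_*+\epsilon r$, we arrive at
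\[
\log\E e^{\theta\rho_{\cC}(\cA)}\leq\frac{r\theta^2}2+\frac r2\sum_jn_j(y_j^2-1-\log y_j^2)+\theta\sum_ja_j\|\cC_{(j)}\|_*+Cr^2\log\frac nr.
\]
By Lemma \ref{lem:const}, the first three terms add up to $\theta r\Phi-\theta\sum_ja_j(r-\|\cC_{(j)}\|_*)$. Since $\theta a_j\geq cn$, the theorem follows.
\end{proof}

To treat all cores at once, we need a covering bound that does not involve the weights of a decomposition. We use the random separation argument of Dudley \cite{Dud}.

\begin{lemma}\label{lem:net}
For $0<\epsilon\leq1$, the unit tensors of rank at most $r$ in $\R^{k_1\times\cdots\times k_d}$ contain an $\epsilon$-net of size at most $(2/\epsilon)^{Cr\sum_jk_j}$.
\end{lemma}
\begin{proof}
Take $N$ such tensors at mutual distances at least $\epsilon$, and let $p:=r\sum_jk_j$. A uniformly random hyperplane through the origin separates a given pair with probability at least $\epsilon/\pi$. Hence some $t:=p+\lceil7\epsilon^{-1}\log N\rceil$ linear forms take distinct strict sign patterns on the $N$ tensors. Each form is a polynomial of degree $d$ in the $p$ entries of the factors. By Warren's theorem \cite{War}, $t\geq p$ such polynomials have at most $(4edt/p)^p$ strict sign patterns. This forces $\log N\leq Cp\log(2/\epsilon)$.
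\end{proof}

\begin{proposition}\label{prop:uniform}
Let $1\leq r\leq cn$. With high probability, every $\cX$ with $\rank\cX\leq r$ and $\|\cX\|^2=r$ satisfies
\[
\ip{\cA}{\cX}\leq r\Phi-c\sqrt n\,\Delta(\cX)+Cr^2\log(n/r)/\sqrt n.
\]
\end{proposition}
\begin{proof}
Lemma \ref{lem:net}, Dudley's entropy integral and Gaussian concentration give $\rho_{2r}(\cA)\leq C\sqrt{rn}$ with high probability. Write $\cX=\cC\times_1U_1\cdots\times_dU_d$, with orthonormal frames $U_j$ and a core $\cC$ of rank at most $r$. For $\epsilon=r/n$, these cores have an $\epsilon\sqrt r$-net of size $e^{Cr^2\log(n/r)}$. Theorem \ref{th:core}, Markov's inequality and a union bound prove the claim for the cores in the net. Passing to the nearest such core changes $\ip{\cA}{\cX}$ by at most $\epsilon\sqrt r\rho_{2r}(\cA)\leq Cr^2/\sqrt n$. It changes $\Delta$ by at most $d\epsilon r=dr^2/n$.
\end{proof}

We turn to the leading singular values. Let $m:=\sum_j(n_j-1)=\dim\M$, and let $dx$ be the uniform probability measure on $\M$. For $x=\bigotimes_j\mathbf u_j$ and $x'=\bigotimes_j\mathbf u_j'$ with unit factors, write
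\[
q_j:=\ip{\mathbf u_j}{\mathbf u_j'},\qquad|q|^2:=\sum_jq_j^2,\qquad Q:=\prod_jq_j=\ip x{x'}.
\]
Let $T_x$ be the span of $x$ and the tangent space of $\M$ at $x$, and let $\Pi_x$ be the orthogonal projection onto $T_x$. Thus $\Pi_x\cA=f(x)x+\nabla f(x)$. Put $\tau:=n^{-2}$, $\omega:=1-\tau^2$, and
\[
L_\lambda(x):=\tau^{-m-1}\exp\Big(\frac{\lambda^2}2-\frac{\|\sqrt\omega\,\Pi_x\cA-\lambda x\|^2}{2\tau^2}\Big).
\]
This weight has mean one and favors approximate critical points of value $\lambda$. It allows us to run the second moment method of \cite{Sub} without Hessian determinants.

\begin{lemma}\label{lem:two}
Let $\lambda,\lambda'\in[\Phi-1,\Phi+1]$ and $K(x,x'):=\E L_\lambda(x)L_{\lambda'}(x')$. For each sufficiently small fixed $\nu>0$, there are $c_\nu,A_\nu>0$ such that, for large $n$:
\begin{enumerate}
\item[(a)] $|\log K|\leq C(n|q|^3+|q|^2)$ if $|q|\leq\nu$;
\item[(b)] the integral of $K$ over $\{|q|\geq\nu,\ |Q|\leq1-\nu\}$ is at most $e^{-c_\nu n}$;
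\item[(c)] if $\lambda=\lambda'=\Phi-A_\nu\log n/\sqrt n$, its integral over $\{|q|\geq\nu\}$ is at most $n^{-3}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We disregard null sets of $q$. Write $\mathbf u_j'=q_j\mathbf u_j+p_j\mathbf w_j$, where $p_j=(1-q_j^2)^{1/2}$, and put $\mathbf w_j':=p_j\mathbf u_j-q_j\mathbf w_j$. Use $\mathbf w_j$ and $\mathbf w_j'$ as the first tangent directions in mode $j$ at $x$ and $x'$, and complete both by the same orthonormal vectors. The matrix $M$ of inner products between the resulting bases of $T_x$ and $T_{x'}$ is a symmetric contraction. It consists of the scalar blocks $(Q/q_j)I_{n_j-2}$ and the block
\[
M_0=Q\big(\mathbf t\mathbf t^\top-{\rm diag}(0,q_1^{-2},\ldots,q_d^{-2})\big),\qquad\mathbf t=(1,p_1/q_1,\ldots,p_d/q_d)^\top,
\]
whose index $0$ corresponds to $x$ and $x'$.

Add independent $N(0,\tau^2I)$ noises to $\sqrt\omega\,\Pi_x\cA$ and $\sqrt\omega\,\Pi_{x'}\cA$. This gives two standard Gaussian vectors with cross-covariance $\omega M$. The number $K$ is their joint density at $(\lambda x,\lambda'x')$ divided by the product of the marginal densities. With $\lambda_\pm:=(\lambda\pm\lambda')/2$, we get
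\[
K=\det(I-\omega^2M^2)^{-1/2}e^{\lambda_+^2g_++\lambda_-^2g_-},\qquad g_\pm:=1-[(I\pm\omega M_0)^{-1}]_{00}.
\]
Since $d\geq3$, we have $M_0=O(|q|)$, its column $0$ is $O(|q|^2)$, $Q/q_j=O(|q|^2)$ and $Q=O(|q|^3)$. This proves (a).

For the other claims, put
\[
u:=\omega|Q|,\qquad z_j=1+s_j:=\frac{1-u^2/q_j^2}{1-q_j^2},\qquad\Psi:=\lambda_+^2g_+-\frac12\sum_j(n_j-2)\log z_j.
\]
The density of $q_j$ is at most $\sqrt{n_j}(1-q_j^2)^{(n_j-3)/2}$. Also $\lambda_-^2g_-\leq1$ and $\det(I-\omega^2M_0^2)\geq n^{-C}$. Hence the integral of $K$ over any set of values of $q$ is at most $n^C\sup e^\Psi$, with the supremum taken over that set. With cyclic indices, $u^2/q_j^2\leq q_{j+1}^2q_{j+2}^2$. Since $(1-st)^2\geq(1-s^2)(1-t^2)$, it follows that
\begin{equation}\label{eq:z}
\sum_j\log z_j\geq\sum_j\log(1+q_j^2)\geq|q|^2/2.
\end{equation}

Define $h(v):=1+1/v+\sum_j(1-q_j^2)/(q_j^2-v)$. The rank-one update formulas give
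\[
g_\pm=\frac1{h(\pm\omega Q)},\qquad\det(I+vM_0/Q)=v\,h(v)\prod_j(1-v/q_j^2).
\]
The determinant is positive at $v=\pm u$. Therefore $h(-u)<0$, and $h(u)$ has the sign of $\prod_js_j$. A direct calculation shows that
\begin{equation}\label{eq:h}
h(u)+h(-u)=2\Big(1+\sum_j\frac1{s_j}\Big).
\end{equation}
At most one $s_j$ is negative, because $s_j<0$ means $q_j^2<u$, whereas $u\leq|q_iq_j|$ for $i\neq j$.

Suppose first that one of them is negative, say $s_1$. Then both numbers $h(\pm u)$ lie in $[2(1+1/s_1),0)$, so $2g_+\leq1-1/z_1\leq\log z_1$. Since $\Phi\geq\theta+a_1=\sqrt{n_1}/y_1$, we have $\lambda_+^2\geq n_1$. By \eqref{eq:z},
\[
\Psi\leq-\frac12\sum_{j\geq2}(n_j-2)\log z_j\leq-cn|q|^2,
\]
which suffices for both (b) and (c).

Suppose now that all $s_j$ are positive. For $|q|\geq\nu$ we have $J:=\sum_jn_j\log z_j\geq n\nu^2/2$. From $g_+\leq1/h(u)$, \eqref{eq:Phi} and \eqref{eq:h},
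\begin{equation}\label{eq:Psi}
\Psi\leq-\frac J2\Big[1-\frac2n-\frac{\lambda_+^2}{\Phi^2}\Big(1+\frac{h(-u)}{h(u)}\Big)\Big].
\end{equation}
In case (c), the bracket is at least $cA_\nu\log n/n$, and we choose $A_\nu$ large.

In case (b), note that $h(u)>2$. If $h(u)$ or $J/n$ exceeds a large constant depending on $\nu$, then $\lambda_+^2g_+\leq J/4$ and we are done. Otherwise $u\geq1/h(u)$ is bounded below and every $z_j$ is bounded above. As $z_j(1-q_j^2)\geq1-u\geq\nu$, all $|q_j|$ then stay in a compact subset of $(0,1)$. On this set $T_x\cap T_{x'}=\{0\}$, because $d\geq3$, so the operator norm of $M_0$ stays away from one. Hence $g_\pm$ are bounded, and $h(-u)$ stays away from zero. The bracket in \eqref{eq:Psi} is thus at least a positive constant depending on $\nu$. This proves (b).
\end{proof}

\begin{proposition}\label{prop:top}
There are constants $A,c_1,c_2>0$ such that, with high probability:
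\begin{enumerate}
\item[(i)] every $x$ with $f(x)\geq(1-c_1)\Phi$ lies in a geodesic ball of radius $c_2$, centered at a local maximizer of $f$, on which $\nabla^2f\preceq-c\sqrt n\,I$;
\item[(ii)] $|\sigma_k-\Phi|\leq A\log n/\sqrt n$ for $k=1,\ldots,n$;
\item[(iii)] any two distinct critical points with values at least $\Phi-2A\log n/\sqrt n$ satisfy $|q|^2\leq C\log n/n$.
\end{enumerate}
\end{proposition}
\begin{proof}
We have $\nabla^2f(x)=H_x-f(x)I$, where the symmetric matrix $H_x$ is independent of $\Pi_x\cA$. Its $d$ diagonal blocks vanish, and its upper blocks are independent standard Gaussian matrices. For a sum over local maximizers, Lemma \ref{lem:KR} reads
\begin{equation}\label{eq:KR1}
\E\sum_x\chi(x,\cA)=\int_{\M}\int_{\R}\E\big[\chi(x,\sigma x+(I-\Pi_x)\cA)\,w(\sigma,H_x)\big]d\sigma\,dx,
\end{equation}
where $w(\sigma,H):={\rm vol}(\M)(2\pi)^{-(m+1)/2}e^{-\sigma^2/2}\det(\sigma I-H)\mathbf 1\{H\preceq\sigma I\}$. Lemmas \ref{lem:const} and \ref{lem:det}, with $r=1$ and $\Sigma_j=1$, give
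\begin{equation}\label{eq:w}
w\leq CD\exp\Big(\frac{\theta^2}2-\frac12\Big(\sigma-\sum_ja_j\Big)^2\Big)\leq CDe^{-\theta(\sigma-\Phi)},\qquad\E D^2\leq C.
\end{equation}
For any measurable set $F$ of matrices, the expected number of local maximizers with $f(x)\geq\Phi+t$ and $H_x\in F$ is therefore at most
\begin{equation}\label{eq:count}
Ce^{-\theta t}\,\Prob{H_x\in F}^{1/2}.
\end{equation}
This proves the upper bound in (ii). By multilinearity, the derivatives of $f$ up to order three then have operator norms $O(\sqrt n)$.

To prove (i), maximize $\mathbf v^\top H_x\mathbf v$ over vectors whose blocks have given norms $b_j$, with $\sum_jb_j^2=1$. We compare increments as in \cite{Yang}, using $\|\mathbf u\otimes\mathbf v-\mathbf u'\otimes\mathbf v'\|^2\leq\|\mathbf u-\mathbf u'\|^2+\|\mathbf v-\mathbf v'\|^2$ for unit vectors. For every $t>0$, the Sudakov--Fernique inequality bounds the expected maximum by
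\[
2\sum_j\sqrt{n_j}\,b_j(1-b_j^2)^{1/2}\leq\sum_j\sqrt{n_j}\Big(\frac{b_j^2}{y_j(t)}+y_j(t)(1-b_j^2)\Big)=t+\sum_j\sqrt{n_j}\,y_j(t).
\]
Lemma \ref{lem:const}, a finite net for $(b_j)$ and Gaussian concentration show that $H_x\preceq(\Phi-c\sqrt n)I$ except with probability $e^{-cn}$. By \eqref{eq:count}, for small $c_1$, all local maximizers of value at least $(1-c_1)\Phi$ satisfy $\nabla^2f\preceq-c\sqrt n\,I$ with high probability. With a smaller $c$, this bound extends to a ball of radius $c_2$, where $c$ and $c_2$ do not depend on $c_1$. If $c_1$ is small enough, then $f<(1-c_1)\Phi$ on the boundary of the ball. Each component of $\{f\geq(1-c_1)\Phi\}$ contains a local maximizer, and so it lies in the corresponding ball. This proves (i). In particular, all critical points in this set are local maximizers, and distinct ones satisfy $|Q|\leq1-2\nu$ for a small constant $\nu$, which we now fix.

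Take $\lambda=\lambda'$ as in Lemma \ref{lem:two}(c). By (a), on $|q|\leq\nu$ the product of $K$ and the density of $q$ is at most $Cn^{d/2}e^{-n|q|^2/4}$, and $K\to1$ when $\sqrt n\,q$ is bounded. Together with (c), this shows that $\int L_\lambda\,dx\to1$ in $L^2$. It also shows that the integral of $K$ over $|q|^2>C\log n/n$ is at most $2n^{-3}$. Under the law of $\cA$ weighted by $L_\lambda(x)$, the variable $f(x)$ is $N(\sqrt\omega\lambda,\tau^2)$. Consequently, $n$ independent points drawn with density proportional to $L_\lambda$ have, with high probability, values at least $\lambda-1/n$ and pairwise $|q|^2\leq C\log n/n$. They lie in distinct balls of (i), which proves (ii).

For (iii), consider a local maximizer $x_0$ of value $\sigma\geq\Phi-2A\log n/\sqrt n$. By \eqref{eq:count}, with high probability all such points have $D\leq n^C$, and hence $w\leq n^C$ by \eqref{eq:w}. Choose $\lambda\in\tau\mathbb Z$ with $|\lambda-\sigma|\leq\tau$. In normal coordinates $\mathbf v$ at $x_0$, for $\|\mathbf v\|\leq C\tau$, we have
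\[
f=\sigma+O(\sqrt n\tau^2),\qquad\|\nabla f\|^2=\|\nabla^2f(x_0)\mathbf v\|^2+O(n\tau^3),
\]
and the volume element is $1+o(1)$. By (i), this ball carries at least half of the mass of $N(0,\tau^2\nabla^2f(x_0)^{-2})$. The integral of $L_\lambda$ over the ball is therefore at least $c/(\tau w)\geq n^{-C}$.

Suppose that two such points have $|q|^2>2C'\log n/n$. Then, for one of polynomially many pairs $(\lambda,\lambda')$, the integral of $L_\lambda(x)L_{\lambda'}(x')$ over $\{|q|^2>C'\log n/n,\ |Q|\leq1-\nu\}$ is at least $n^{-2C}$. By (a) and (b), its expectation is smaller than any given power of $1/n$ if $C'$ is large. Markov's inequality proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:value} and Corollary \ref{col:tucker}]
Proposition \ref{prop:uniform} gives the upper bound on $\rho_r$. By Proposition \ref{prop:top},
\[
\rho_r(\cA)^2\geq\frac{(\sum_{k\leq r}\sigma_k)^2}{\|\sum_{k\leq r}x_k\|^2}\geq\frac{r(\Phi^2-C\log n)}{1+Cr(\log n/n)^{3/2}}\geq r\Phi^2-Cr^2\log(n/r).
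\]
The statement on expectations follows because $\rho_r$ is $1$-Lipschitz.

For the corollary, fix $\epsilon\in(0,1)$, and apply Theorem \ref{th:core} to an $\epsilon\sqrt r$-net of all cores of norm $\sqrt r$. Such a net has size at most $(3/\epsilon)^{r^d}$. With high probability,
\[
(1-\epsilon)\sqrt r\,\rho_r^{\rm ml}(\cA)\leq r\Phi+C\big(r^d\log(3/\epsilon)+r^2\log(n/r)\big)/\sqrt n=(1+o(1))r\Phi.
\]
The matching lower bound follows from $\rho_r^{\rm ml}\geq\rho_r$.
\end{proof}

The next lemma excludes diverging terms. It is a quantitative version, for the unit tensor, of the Kempf--Ness uniqueness theorem \cite{KN}. It is false for matrices.

\begin{lemma}\label{lem:KN}
Let $\cX=\sum_{k=1}^r\lambda_k\bigotimes_j\mathbf u_{jk}$ with $\lambda_k\geq0$ and unit vectors $\mathbf u_{jk}$. If $\|\cX\|^2=r$ and $\Delta(\cX)\leq c$, then
\[
\sum_k(\lambda_k-1)^2+\sum_j\sum_{k\neq l}\ip{\mathbf u_{jk}}{\mathbf u_{jl}}^2\leq C\Delta(\cX).
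\]
\end{lemma}
\begin{proof}
All flattenings of $\cX$ have rank $r$. Hence $\cX=\mathcal I\times_1F_1\cdots\times_dF_d$, where $\mathcal I:=\sum_{k\leq r}\mathbf e_k^{\otimes d}$, and $F_j$ has linearly independent columns proportional to the $\mathbf u_{jk}$. Write $F_j^\top F_j=e^{2N_j}$ with $N_j$ symmetric. Rescale the columns by positive numbers, keeping each rank-one term fixed, so as to minimize the coercive function $\zeta^2:=\sum_j\|N_j\|^2$. The derivative of $\|N_j\|^2$ with respect to the logarithm of the $k$-th scale is $2(N_j)_{kk}$. Thus all $N_j$ have the same diagonal.

Let $N$ be the symmetric operator $\cC\mapsto\sum_j\cC\times_jN_j$. Its operator norm is at most $\sqrt d\,\zeta$. Since $d\geq3$, the off-diagonal parts of the tensors $\mathcal I\times_jN_j$ have disjoint supports. Their diagonal parts agree, so $\|N\mathcal I\|^2\geq\zeta^2$.

The tensor $\cC:=e^N\mathcal I$ differs from $\cX$ by an isometry in each mode. Using $t(e^{2t}-1)\geq t^2/(1+|t|)$, we obtain
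\[
\frac{\zeta^2}{1+\sqrt d\,\zeta}\leq\ip{\mathcal I}{N(e^{2N}-I)\mathcal I}=\sum_j\ip{N_j}{\cC_{(j)}\cC_{(j)}^\top-I}\leq C\zeta\sqrt{\Delta(\cX)}.
\]
For small $\Delta(\cX)$, this gives $\zeta^2\leq C\Delta(\cX)$. Hence $\sum_j\|F_j^\top F_j-I\|^2\leq C\Delta(\cX)$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:exist}]
Let $\delta:=r^2\log n/n$ and ${\rm gain}(\cX):=2\ip{\cA}{\cX}-\|\cX\|^2$. By Theorem \ref{th:value}, $\rho_r(\cA)^2\geq r\Phi^2-Cn\delta$. Consider any tensor $\cX$ such that
\begin{equation}\label{eq:near}
\rank\cX\leq r,\qquad{\rm gain}(\cX)\geq r\Phi^2-C'n\delta,
\end{equation}
where $C'>C$ is a fixed constant. Write $\cX=t\cX'$ with $t>0$ and $\|\cX'\|^2=r$, and let $\mu:=\ip{\cA}{\cX'}/r>0$. Then
\[
{\rm gain}(\cX)=r\mu^2-r(t-\mu)^2.
\]
Proposition \ref{prop:uniform} now gives $\Delta(\cX')\leq C\delta$ and $r(t-\Phi)^2\leq Cn\delta$. By Lemma \ref{lem:KN}, every $r$-term decomposition of a tensor satisfying \eqref{eq:near} obeys \eqref{eq:structure}.

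Along a sequence that maximizes the gain, the rank-one terms are therefore bounded. A subsequence converges to a best approximation. Uniqueness holds almost surely: the distance to a closed set is Lipschitz, and the nearest point is unique wherever this distance is differentiable.
\end{proof}

To identify the terms of $\cX_r$, we finally show that the leading singular values are separated.

\begin{lemma}\label{lem:gap}
Let $\eta:=n^{-7/10}$. With high probability, $\sigma_k-\sigma_{k+1}>\eta$ for all $k\leq n^{1/11}$.
\end{lemma}
\begin{proof}
Fix $k$, and let $F$ be the event that the conclusions of Proposition \ref{prop:top} hold and $\sigma_k-\sigma_{k+1}\leq\eta$. Consider the integers $i\geq1$ with $t_i:=4i\eta\leq n^{-1/2}$. Let $\chi_i(x,\mathcal B)$ be the indicator that $x$ is a local maximizer for the tensor $\mathcal B$ and
\[
|\ip{\mathcal B}x-\sigma_{k+1}(\mathcal B)-t_i|<2\eta.
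\]
These conditions are disjoint for different $i$, and each forces $\ip{\mathcal B}x>\sigma_{k+1}(\mathcal B)$. Thus $\sum_i\sum_x\chi_i(x,\cA)\leq k$.

On $F$, replace $\cA$ by $\cA+t_ix_k$. The point $x_k$ remains a local maximizer, and its value rises by $t_i$. By Proposition \ref{prop:top}(i), the critical points with values $(1+o(1))\Phi$ move by $O(1/n)$, and no new ones appear. By (iii), the other critical values above $\Phi-2A\log n/\sqrt n$ change by $O(n^{-3/2})$, and the lower ones among them rise by at most $2t_i$. So $\sigma_{k+1}$ changes by $o(\eta)$, and $\chi_i(x_k,\cA+t_ix_k)=1$.

For $\sigma\leq2\Phi$, the definition of $w$ gives $w(\sigma,H)\leq Cw(\sigma+t_i,H)$. Shifting $\sigma$ in \eqref{eq:KR1}, we get
\[
{\rm Prob}(F)\leq\E\sum_{x:\,f(x)\leq2\Phi}\chi_i(x,\cA+t_ix)\leq C\,\E\sum_x\chi_i(x,\cA),
\]
where the sums run over the local maximizers of $f$. Summing over $i$ yields ${\rm Prob}(F)\leq Ck\eta\sqrt n$. The sum over $k\leq n^{1/11}$ is $O(n^{2/11-1/5})=o(1)$.
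\end{proof}

\begin{proof}[Proof of Theorem \ref{th:EY}]
Keep $\delta=r^2\log n/n$, and note that $n\delta^{3/2}=o(\eta\sqrt n)=o(1)$. We work on the events of Proposition \ref{prop:top} and Lemma \ref{lem:gap}. We also use Proposition \ref{prop:uniform} for all ranks $s\leq r$ at once. This is allowed, since its proof has failure probability at most $e^{-s^2\log(n/s)}+e^{-cn}$.

Let $\cX=\sum_{k\leq s}\lambda_kz_k$ with $s\leq r$, $\lambda_k\geq0$ and $z_k\in\M$. Suppose that $\sum_{k\neq l}|q(z_k,z_l)|^2\leq C\delta$, and that there are critical points $x_{\pi(k)}$ with
\begin{equation}\label{eq:close}
\|z_k-x_{\pi(k)}\|\leq C\delta,\qquad|\lambda_k-\sigma_{\pi(k)}|\leq C\sqrt n\,\delta.
\end{equation}
Since $f(z_k)=\sigma_{\pi(k)}+O(\sqrt n\delta^2)$ and $|Q|\leq|q|^3$, we then have
\begin{equation}\label{eq:gain}
\begin{aligned}
{\rm gain}(\cX)&=\sum_k\big[f(z_k)^2-(f(z_k)-\lambda_k)^2\big]-\sum_{k\neq l}\lambda_k\lambda_l\ip{z_k}{z_l}\\
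&=\sum_k\sigma_{\pi(k)}^2+O(n\delta^{3/2}).
\end{aligned}
\end{equation}

Call $\cX$ admissible if ${\rm gain}(\cX)\geq\sum_{k\leq s}\sigma_k^2-\eta\sqrt n$, and each term $\lambda_kz_k$ is a best rank-one approximation of $\cA-\mathcal R_k$, where $\mathcal R_k$ is a sum of some of the other terms. We claim that an admissible tensor satisfies \eqref{eq:close} and \eqref{eq:gain} with a permutation $\pi$ of $\{1,\ldots,s\}$.

Indeed, Proposition \ref{prop:top}(ii) shows that \eqref{eq:near} holds with $s$ in place of $r$, and hence so does \eqref{eq:structure}. Thus $\lambda_k=(1+o(1))\Phi$ and $\sum_{k\neq l}|q(z_k,z_l)|^2\leq C\delta$. The first-order condition for the $k$-th term is $\Pi_{z_k}(\cA-\mathcal R_k)=\lambda_kz_k$. Since $\|\Pi_xx'\|\leq C|q|^2$, it follows that
\[
|f(z_k)-\lambda_k|+\|\nabla f(z_k)\|\leq C\sqrt n\,\delta.
\]
Proposition \ref{prop:top}(i) gives \eqref{eq:close}. The map $\pi$ is injective because the $z_k$ are nearly orthogonal. If its range were not $\{1,\ldots,s\}$, Lemma \ref{lem:gap} would give
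\[
\sum_k\sigma_{\pi(k)}^2\leq\sum_{k\leq s}\sigma_k^2-2\eta\sqrt n.
\]
By \eqref{eq:gain}, this contradicts admissibility. The claim follows.

By \eqref{eq:gain}, the tensor $\sum_{k\leq r}\sigma_kx_k$ has gain $\sum_{k\leq r}\sigma_k^2+O(n\delta^{3/2})$. Hence $\cX_r$ is admissible. So is every $\mathcal G_s$, by induction: if $\mathcal G_{s-1}$ is admissible, then \eqref{eq:gain} applies to $\mathcal G_{s-1}+\sigma_sx_s$ by Proposition \ref{prop:top}(iii), and $\mathcal G_s$ has at least the same gain. The constants do not grow with $s$, since the claim is applied afresh at each step.

By \eqref{eq:close}, both $\cX_r$ and $\mathcal G_r$ are within $Cr\sqrt n\,\delta=Cr^3\log n/\sqrt n$ of $\sum_{k\leq r}\sigma_kx_k$. Finally, $\rho_r(\cA)^2={\rm gain}(\cX_r)$, and \eqref{eq:gain} gives the last assertion.
\end{proof}

\end{document}
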